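# Sharp Limits of Floor-Safe Auditing under Showdown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe observation capacity measures how often a probe with a worst-case value guarantee can reach one opponent decision. An audit must reach many decisions at once. We determine the worst-case loss exactly for two-player zero-sum games in which a private deal is followed by public moves. A single floor-safe probe gives every target at least $1/(Bw)$ of its individual capacity. Here $B=1$ for independent hands and $B=\binom{a+b}{a}$ for hands of $a$ and $b$ cards from one deck, so $B=6$ in hold'em. The width $w$ counts target histories, keeping only the $n_1+n_2$ largest branches at each opponent decision, where $n_1,n_2$ are the numbers of private hands. For every shape of the target tree, suitable payoffs approach this bound, provided a shared deck has at least $a+2b$ cards.

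The loss has a statistical cost. We construct a $d$-stage game with two opponent hands in which each of $2^d$ lines can be followed with probability at least $1/2$ at zero slack. If the opponent picks its line uniformly, detecting a hidden deviation of size $\Delta\le1/4$ at slack $\rho\le1$ takes $\Theta(\Delta^{-2}/(2^{-d}+\rho))$ hands, even adaptively. Without the floor, $O(\Delta^{-2})$ hands suffice.

## 1 Introduction

A leak that preserves public action frequencies gives no hint of where to look. To find it, an agent must carry many betting lines to showdown, against every hand the opponent may hold. When each probe must also respect a worst-case value floor, these targets compete for the same slack.

Guo (2026) prices one target by its *safe observation capacity*, the maximum of its reach over floor-safe plans. For many targets, that paper proposes a max–min universal audit (Thm. 8) and a version normalized by individual capacities (App. C.2). A linear program computes the audit rate, but no result relates it to those capacities.

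Two benchmarks are immediate. Averaging the best probes for $m$ targets retains a fraction $1/m$ of each capacity. Without a floor, far more is possible, because one plan can answer every opponent action, board, and hand simultaneously. We determine where the floor leaves the agent between these benchmarks (Table 1).

| Source of multiple targets | Loss without a floor | Worst-case loss with a floor |
|---|---|---|
| Agent's actions | sum over branches | sum over branches |
| Public chance | largest branch | sum over branches |
| Opponent's actions | largest branch | sum of the $n_1+n_2$ largest branches |
| Opponent's hands, independent deal | $1$ | $1$ |
| Opponent's hands, shared deck | $1$ | $\binom{a+b}{a}$ |

*Table 1: Factor lost by serving all targets with one plan, evaluated from the targets up to the root. Moves are public. The last column is exact under the conditions of Theorem 2.*

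The third row is the unexpected one. Alternative opponent actions never occur in the same hand, yet the floor makes them interfere. Before the opponent acts, the agent must decide which opponent hands it can afford to pay off later. Different replies can require different preparations.

**Contributions.**

- For public-move games with independent or shared-deck deals, we prove that one probe retains $1/(Bw)$ of every capacity (Thm. 1). In hold'em, auditing all private hands costs at most a factor of $6$.
- We show that this guarantee is exact for every target-tree shape when payoffs are unrestricted and a shared deck has at least $a+2b$ cards (Thm. 2).
- We give a two-hand game with constant capacities in which the floor makes auditing exponentially harder in the depth at zero slack. We determine its adaptive sample cost and prove a lower bound for audits with few batches (Thms. 3–4). The game can be played under poker betting rules with history-dependent bet sizes (Prop. 1).

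## 2 Related Work

**Acquisition under a value floor.** Safe exploitation limits the worst-case loss from adapting to an opponent (McCracken and Bowling 2004; Ganzfried and Sandholm 2015; Müller et al. 2025; Li and Huang 2026). Davis, Waugh, and Bowling (2019) correct showdown bias using a probe with no value guarantee. The closest work is Guo (2026), from which we take capacity, public twins, and the universal audit. Its lower bound concerns one fixed direction of deviation. We bound the joint rate in terms of the individual ones and show that the bound cannot be improved.

**Exploration of game trees.** Balanced strategies cover a game tree when there is no floor (Farina, Kroer, and Sandholm 2020; Bai et al. 2022). Splitting the agent's weight in proportion to branch counts gives the middle column of Table 1. Combination locks and layer-by-layer arguments are standard for lower bounds on batched learning (see Huang et al. 2022), and our batch argument follows that pattern. In our game, however, one pure strategy follows every line, and only the floor creates the lock.

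**Decomposition and extremal tools.** A range and a vector of opponent counterfactual values summarize a public subgame (Burch, Johanson, and Bowling 2014; Moravčík et al. 2017). Lemma 1 restates this fact. Schmid, Moravčík, and Hladík (2014) bound equilibrium supports by the amount of private information. Our use of Helly's theorem is a related dimension argument for probes. Lemma 2 adapts weighted representative families (see Fomin et al. 2016) to mixed ranges. It rests on Frankl's (1982) skew form of the set-pair theorem of Bollobás (1965).

## 3 Preliminaries and Problem Setup

### 3.1 Public Moves and the Floor

The game is finite, two-player, and zero-sum. Chance deals a hand $i\in[n_1]$ to the agent and a hand $t\in[n_2]$ to the opponent. Play then descends a tree of agent, opponent, and chance nodes. Put $D=n_1+n_2$.

For a node $h$, let $c_h(i,t)$ be the deal probability times the chance probabilities on the path to $h$. An agent plan consists of weights $x_h\in\mathbb R_+^{n_1}$. They equal $\mathbf 1$ at the root, are split among the children of an agent node, and are copied to the children of any other node. Opponent plans $y$ are defined likewise.

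The edge into $h$ may carry a payment $p_h(i,t)$ to the agent. Terminal payoffs are a special case. Write

$$
P_h(t)=\sum_i c_h(i,t)\,p_h(i,t)\,x_h(i),
\qquad
W(x)=\min_y\sum_{h,t}y_h(t)P_h(t).
$$

Given a blueprint guarantee $v_{\rm ref}$, at most the game value, and slack $\rho\ge0$, the floor-safe plans form the polytope

$$
\mathcal S(\rho)=\{x:W(x)\ge v_{\rm ref}-\rho\}.
$$

Let $\mathcal H$ be a set of opponent nodes. A *target* is a pair $(H,t)$ with $H\in\mathcal H$. Its controlled reach and capacity are

$$
\omega_x(H,t)=\sum_i c_H(i,t)x_H(i),
\qquad
\kappa_\rho(H,t)=\max_{x\in\mathcal S(\rho)}\omega_x(H,t).
$$

We discard targets of zero capacity and histories with no remaining target.

**Assumptions.** Two conditions apply throughout.

**(G1) Public moves.** Each player observes the current node and its own hand.

**(G2) Deal structure.** At every $H\in\mathcal H$,

$$
c_H(i,t)=\alpha_H(i)\,\beta_H(t)\,\mathbf 1\{i\sim t\}
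$$

for nonnegative $\alpha_H,\beta_H$. In an *independent deal*, $i\sim t$ always holds, and we set $B=1$. In a *shared deck*, hands are sets of $a$ and $b$ cards, $i\sim t$ means that they are disjoint, and $B=\binom{a+b}{a}$. This form allows weighted ranges and boards drawn from the same deck.

### 3.2 Shape and Width

Call $J\subseteq\mathcal H$ *sparse* if, at every opponent node, at most $D$ child subtrees meet $J$. The *width* $w$ is the largest size of a sparse subset. Thus $w\le|\mathcal H|$.

Suppose no member of $\mathcal H$ is an ancestor of another. Take the union of the paths to $\mathcal H$, suppress its nonbranching internal nodes, and label each fork by its mover. We call the result the *shape* of $\mathcal H$. Its width is computed recursively: a leaf counts $1$, an agent or chance fork adds its children's counts, and an opponent fork adds the $D$ largest.

### 3.3 Problem Statement

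We study the capacity-normalized audit rate

$$
\gamma=\max_{x\in\mathcal S(\rho)}\ \min_{(H,t)}\ \frac{\omega_x(H,t)}{\kappa_\rho(H,t)}.
$$

If every non-fold action at a target leads directly to showdown, its reveal rate is $\omega_x(H,t)$ times a factor set by the opponent. For such targets, $\gamma$ is the share of the best individual reveal rate that all can receive together.

Adaptivity cannot raise this share in expectation. Against a fixed opponent, expected visit counts depend only on the expected average plan, which lies in $\mathcal S(\rho)$.

## 4 Theory

We first express the floor through local constraints. This description gives both the general guarantee and the examples. Appendix A contains the complete proofs.

### 4.1 The Floor Is a Credit Constraint

**Lemma 1 (Credit form).** *A plan $x$ lies in $\mathcal S(\rho)$ if and only if there are vectors $s_h\in\mathbb R^{n_2}$ satisfying the following conditions, where $h'$ ranges over the children of $h$.*

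1. *At the root, $\sum_t s_h(t)\le\rho-v_{\rm ref}$.*
2. *At an agent or chance node, $\sum_{h'}s_{h'}=s_h+\sum_{h'}P_{h'}$.*
3. *At an opponent node, $s_{h'}=s_h+P_{h'}$ for every $h'$.*
4. *At a terminal, $s_h\ge0$.*

The *credit* $s_h(t)$ is the amount the agent may still lose to hand $t$ below $h$. All branches of an opponent node start from the same state $(x_h,s_h)\in\mathbb R^D$.

### 4.2 One Probe Serves Every Target

Card removal makes hands at the same history compete. A probe that uses one agent hand never meets the opponent hands that it blocks. The resulting loss is independent of the deck size.

**Lemma 2 (Cost of card removal).** *Under (G1)–(G2), for each $H\in\mathcal H$ some $x\in\mathcal S(\rho)$ satisfies $\omega_x(H,t)\ge\kappa_\rho(H,t)/B$ for every $t$.*

**Theorem 1 (Universal audit guarantee).** *Under (G1)–(G2), for all payoffs, every $\mathcal H$, and every $\rho\ge0$,*

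$$
\gamma\ge\frac1{Bw}.
$$

*Proof sketch.* By Lemma 2 and averaging, any $w$ histories can be served at this level. Consider a minimal set that cannot be served. At an opponent node, the branches interact only through a state in $\mathbb R^D$. Helly's theorem shows that the minimal set uses at most $D$ of them. It is therefore sparse and has at most $w$ members, a contradiction. ∎

The unbucketed river of Guo (2026) has $1081$ hands per player. Averaging over all its targets guarantees $1/(1081|\mathcal H|)$, while Theorem 1 guarantees at least $1/(6|\mathcal H|)$. If paths to targets diverge only at opponent nodes, at most $d$ times per path, a shape has width at most $D^d$ however many bet sizes are available.

### 4.3 The Guarantee Is Exact for Every Shape

**Theorem 2 (Matching construction).** *Fix a shape of width $w$, a slack $\rho>0$, and $\eta>0$. Take either an independent uniform deal with any $n_1,n_2\ge1$, or a uniform deal from a shared deck of at least $a+2b$ cards. There is a public-move game with this deal and target shape, and with $v_{\rm ref}$ equal to its value, such that*

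$$
\gamma\le\frac{1+\eta}{Bw}.
$$

*Proof sketch.* Before each fork, the agent divides its credit among $D$ resources: credit against each opponent hand and continuing weight for each of its own hands. Each opponent branch preserves one resource and makes the others nearly worthless. A probe for one target keeps almost all the slack in the right resource. A joint probe must divide it. ∎

Theorems 1 and 2 identify the worst-case value of $\gamma$, including its constant. The payoffs in Theorem 2 grow geometrically with depth, and its capacities are small. The next example has neither feature.

### 4.4 Two Hands Turn the Floor into a Lock

In the game $L_d$, the agent has one possible hand and the opponent has two equally likely hands. A *showdown worth $p$* ends the game, reveals the hand, and pays the agent $p$ against hand 1 and $-p$ against hand 2. Put $M=4d$. Each of $d$ stages has four moves.

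1. The agent continues, or takes a showdown worth $M$ or $-M$ at its choice.
2. The opponent announces a sign $\sigma\in\{-1,+1\}$.
3. The agent continues or takes a showdown worth $\sigma$.
4. The opponent continues or takes a showdown worth $-\sigma$.

Move 4 of stage $d$ is a target history. There we call the showdown a *call* and replace continuation by a *fold*, which pays the agent $1$ and hides the hand.

A *line* is a string $\ell\in\{-1,+1\}^d$. For any nonempty sign string $\ell$ of length at most $d$, let $r_\ell$ be the agent's weight at move 4 after those signs. Put $r_\emptyset=1$. The plan that always continues has $r_\ell=1$ on every line.

**Theorem 3 (Joint reach in the lock).** *The game $L_d$ has value $0$. Let $v_{\rm ref}=0$ and $0\le\rho\le1$.*

*(a) Every plan in $\mathcal S(\rho)$ satisfies $\sum_\ell(r_\ell-\rho)_+\le1-\rho$, where the sum is over lines.*

*(b) For every distribution $\xi$ on lines, some plan in $\mathcal S(\rho)$ satisfies $r_\ell\ge\rho+(1-\rho)\xi_\ell/2$ for all $\ell$.*

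Each line can thus be followed with probability at least $1/2$ at zero slack. Yet every floor-safe plan follows some line with probability at most $2^{-d}+\rho$. Up to a factor of two, a zero-slack probe is a probability forecast of the opponent's signs.

### 4.5 Audit Cost in the Lock

Suppose the opponent draws a fresh line each hand from a distribution $\nu$, independently of its private hand, and never stops before the target. The *reference* opponent calls there with probability $1/2$ with both hands. Its *twin* calls with probabilities $1/2+\Delta$ and $1/2-\Delta$ with hands 1 and 2. Their public frequencies coincide.

An audit observes public moves, payoffs, and showdowns. It must distinguish these opponents with each error probability at most $1/3$. Its cost is the maximum number of hands played. A *$k$-batch* audit chooses the size and plans of each batch using only earlier batches.

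**Theorem 4 (Sample cost).** *In $L_d$, let $v_{\rm ref}=0$, $0\le\rho\le1$, and $0<\Delta\le1/4$. All implied constants are absolute.*

*(a) Without a floor, one batch of $O(\Delta^{-2})$ hands suffices, even if $\nu$ is unknown.*

*(b) If $\nu$ is known, the optimal cost over fully adaptive audits using plans in $\mathcal S(\rho)$ is*

$$
\Theta\!\left(\frac1{(\max_\ell\nu_\ell+\rho)\,\Delta^2}\right).
$$

*(c) If $\nu$ is concentrated on one unknown line and $1\le k\le d$, the optimal cost $N_k$ over $k$-batch audits using plans in $\mathcal S(\rho)$ satisfies*

$$
\frac1{6(2^{-d/k}+\rho)}\ \le\ N_k\ \le\ O\!\left(\frac{k\log(2k)+\Delta^{-2}}{2^{-d/k}+\rho}\right).
$$

At zero slack, the cost in (b) is exponential in the min-entropy of the opponent's line. Individual capacities give no warning of this: weighted by the opponent's calling mass, they sum to at least $1/4$ for every $\nu$.

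Part (c) covers any rule with a fixed number of collection rounds. This includes the two- and three-batch forms of Guo's Safe Active De-censoring, whatever routing weights they use.

**Proposition 1 (Poker betting rules).** *There is a two-round poker game, with one agent hand, two opponent hands, and history-dependent bet sizes, in which the bounds of Theorems 3 and 4 hold at slack $\rho/(48d)$ below the game value. Calling and folding are legal whenever a player faces a bet. The signs are the opponent's raise sizes.*

## 5 Discussion and Conclusion

Under (G1)–(G2), individual capacities determine the joint audit rate only up to the factor $Bw$. Private hands contribute little to this factor. Public branches can contribute in full, even when the opponent chooses among them and one unsafe plan would cover them all. In the lock, random raise sizes alone protect a public twin from floor-safe inspection.

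These are worst-case results. The examples use designed payoffs, and the lock has $\Theta(2^d)$ nodes, so its cost is exponential in depth and not in game size. Theorem 1 applies to heads-up hold'em, but we do not determine whether hold'em's own payoffs approach the bound.

## A Proofs

Section A.1 proves the credit form. Sections A.2–A.3 prove the guarantee, and A.4 proves its sharpness. Sections A.5–A.7 treat the lock. We use two classical results.

**Helly (1923).** If a finite family of convex subsets of $\mathbb R^D$ has empty intersection, then so does some subfamily of at most $D+1$ sets.

**Frankl (1982).** Suppose $A_1,\dots,A_m$ are $a$-element sets and $C_1,\dots,C_m$ are $b$-element sets. If $A_j\cap C_j=\emptyset$ for all $j$ and $A_j\cap C_k\ne\emptyset$ whenever $j<k$, then $m\le\binom{a+b}{a}$.

### A.1 Credit Form

**Proof of Lemma 1.** Set $\phi_h=0$ at terminals. At agent and chance nodes, set $\phi_h=\sum_{h'}(P_{h'}+\phi_{h'})$. At opponent nodes, take the coordinatewise minimum of the vectors $P_{h'}+\phi_{h'}$. By (G1), this is the opponent's best-response recursion, so $W(x)=\sum_t\phi_{\rm root}(t)$.

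Conditions 2–4 give $s_h+\phi_h\ge0$ by induction from the terminals. Condition 1 then gives $W(x)\ge v_{\rm ref}-\rho$.

Conversely, any $s_h\ge-\phi_h$ extends to the subtree of $h$. At an opponent node, each child receives $s_h+P_{h'}\ge-\phi_{h'}$. At another node, give each child $-\phi_{h'}$ and add the surplus $s_h+\phi_h$ to one child. If $x\in\mathcal S(\rho)$, starting from $s_{\rm root}=-\phi_{\rm root}$ satisfies all four conditions. ∎

### A.2 Card Removal

**Proof of Lemma 2.** Fix $H$ and put

$$
\mu_x(t)=\sum_{i\sim t}\alpha_H(i)x_H(i),
\qquad
\mu^*(t)=\max_{x\in\mathcal S(\rho)}\mu_x(t).
$$

Let $x^t$ attain the maximum. Since $\omega_x(H,t)=\beta_H(t)\mu_x(t)$, it suffices to obtain $\mu_x(t)\ge\mu^*(t)/B$ for every hand of positive capacity. Order these hands by nonincreasing $\mu^*(t)$.

For each $t$, independently draw an agent hand $i_t$ with

$$
\Pr(i_t=i)=\frac{\alpha_H(i)\,x^t_H(i)\,\mathbf 1\{i\sim t\}}{\mu^*(t)}.
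$$

Scan the hands in order. Select $t$ if $i_u\not\sim t$ for every previously selected $u$. An independent deal selects exactly one hand. In a shared deck, the selected pairs $(i_t,t)$ satisfy Frankl's hypothesis. Hence the selection probabilities $\lambda_t$ satisfy $1\le\sum_t\lambda_t\le B$.

For every $t$, some selected $u\le t$ has $i_u\sim t$: if no earlier one does, $t$ itself is selected. Whether $u$ is selected depends only on earlier draws, so it is independent of $i_u$. A union bound gives

$$
1\le\sum_{u\le t}\lambda_u\Pr(i_u\sim t)
\le\sum_{u\le t}\lambda_u\frac{\mu_{x^u}(t)}{\mu^*(u)}
\le\frac1{\mu^*(t)}\sum_u\lambda_u\mu_{x^u}(t).
$$

The floor-safe mixture $\sum_u\lambda_ux^u/\sum_u\lambda_u$ therefore has the required reach. ∎

### A.3 Universal Audit Guarantee

**Proof of Theorem 1.** Call $J\subseteq\mathcal H$ *served* if some $x\in\mathcal S(\rho)$ satisfies

$$
\omega_x(H,t)\ge\frac{\kappa_\rho(H,t)}{Bw}
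\qquad\text{for all }H\in J\text{ and all }t.
\tag{1}
$$

Averaging the plans from Lemma 2 shows that every set of at most $w$ histories is served.

Suppose $\mathcal H$ is not served, and let $J$ be an inclusion-minimal unserved set. Then $|J|>w$, so $J$ is not sparse. Some opponent node $h$ therefore has $q\ge D+1$ child subtrees that meet $J$, in nonempty sets $J_1,\dots,J_q$.

Consider the infeasible linear system formed by the plan constraints, the credit conditions, and (1). For $1\le j\le q$, let group $j$ contain the constraints involving a node of the $j$th subtree. Let group $0$ contain all the others. Because $h$ is an opponent node, distinct groups share only the variables $(x_h,s_h)$.

Let $K_j\subseteq\mathbb R^D$ be the projection of group $j$'s solution set onto these variables. The sets $K_0,\dots,K_q$ are convex and have empty intersection. There are at least $D+2$ of them. By Helly's theorem, one can be omitted while the intersection stays empty.

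The omitted set cannot be $K_j$ with $j\ge1$. By minimality, $J\setminus J_j$ is served, and a plan serving it supplies a point of every other set.

It cannot be $K_0$ either. Each $J_j$ is a proper subset of $J$ and is therefore served. Keep the behavior of a serving plan in the $j$th subtree, but replace $x_h$ by $\mathbf 1$. No weight decreases, so (1) still holds on $J_j$. By A.1, the credit $s_h=C\mathbf 1$ extends through this subtree for all sufficiently large $C$. Thus $(\mathbf 1,C\mathbf 1)\in K_1\cap\dots\cap K_q$ for large $C$.

Both cases are impossible, so $\mathcal H$ is served. ∎

### A.4 Matching Construction

**Proof of Theorem 2.** Let the shape have height $d$, and fix a sparse set $J$ of $w$ leaves. Choose $0<\epsilon<1/D$ and put

$$
T_j=2\rho\,(2/\epsilon)^j.
$$

Chance forks use fair dice independent of the hands. Each $c_h$ is then a positive constant on compatible pairs, so we may prescribe the products $c_hp_h$ freely on those pairs. All payments in this proof refer to these products.

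Make three choices.

- For each agent hand $i$, fix an opponent hand $\tau(i)\sim i$.
- For distinct opponent hands $t,t'$, fix an agent hand $\iota(t,t')$ compatible with both. A deck of at least $a+2b$ cards permits this.
- Fix *core pairs* $(i_k,t_k)$, $1\le k\le B$, with $i_k\sim t_l$ exactly when $k=l$. For an independent deal, take any one pair. For a shared deck, take all splits of a fixed set of $a+b$ cards into two hands.

**The game.** Replace each vertex $v$ of the shape, at depth $j$, by an agent node called its *exchange*, followed by an opponent node $\hat v$. The exchange has three kinds of action.

- *Stop* ends the game with no payment.
- *Transfer $(t,t')$* ends the game. Hand $\iota(t,t')$ receives $T_j$ against $t$ and $-T_j$ against $t'$. All other payments are zero.
- *Continue* leads to $\hat v$. Hand $i$ pays a toll $T_j$ against $\tau(i)$. If $v$ is a leaf, non-core hands pay $BT_j$ instead.

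At $\hat v$, the opponent can always end the game with no payment. If $v$ is a leaf, $\hat v$ is the target history, and all its actions do so. If $v$ is an agent or chance fork, one further action leads to that fork, whose edges lead without payment to the children's exchanges.

If $v$ is an opponent fork, its branches leave directly from $\hat v$. Define the resource vector

$$
z=(s_{\hat v},\,T_jx_{\hat v})\in\mathbb R^D.
$$

Assign one coordinate of $z$ to each branch, giving distinct coordinates to the branches that meet $J$. This is possible because $J$ is sparse.

To *discount* hand $t$ on a branch, multiply all payments against $t$ on and below that branch by $1/\epsilon$. Conditions 2–4 of Lemma 1 are homogeneous in each coordinate. We may therefore leave the payments unchanged and instead multiply the incoming credit $s(t)$ by $\epsilon$. We use this description below.

A branch assigned to $s_{\hat v}(t)$ discounts every hand except $t$. A branch assigned to $T_jx_{\hat v}(i)$ discounts every hand and then refunds the toll $T_j$ of hand $i$.

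**Joint reach.** Take any plan with credits satisfying conditions 2–4. Let $V_v$ be the total credit entering the exchange of $v$. The opponent's option to end the game forces $s_{\hat v}\ge0$. Transfers have total payment zero, and terminals receive nonnegative credit. Hence

$$
z\ge0,\qquad \|z\|_1\le V_v.
\tag{2}
$$

In particular, $V_v\ge0$. With $s_{\rm root}=-\phi_{\rm root}$, this gives $W(x)\le0$ for every plan. Stopping immediately guarantees $0$, so the game value is $v_{\rm ref}=0$. A floor-safe plan has credits with $V_{\rm root}\le\rho$.

At an agent or chance fork, the children's totals are nonnegative and sum to at most $V_v$. At an opponent fork, a branch assigned to coordinate $k$ receives a nonnegative credit vector whose total lies in

$$
[z_k,\ z_k+\epsilon V_v].
\tag{3}
$$

By (2), the totals on branches meeting $J$ sum to at most $(1+D\epsilon)V_v$. Induction gives

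$$
\sum_{H\in J}V_H\le(1+D\epsilon)^d\rho.
$$

For a leaf $H$ at depth $j$, put $\psi_x(H,k)=T_j\sum_{i\sim t_k}x_H(i)$. This is a fixed positive multiple of $\omega_x(H,t_k)$. Each core hand is compatible with exactly one $t_k$, and each other hand with at most $B$. Thus $\sum_k\psi_x(H,k)$ is at most the total toll at $H$, which is at most $V_H$. Consequently,

$$
\sum_{H\in J}\sum_{k=1}^B\psi_x(H,k)\le(1+D\epsilon)^d\rho
\qquad\text{for all }x\in\mathcal S(\rho).
\tag{4}
$$

**Individual reach.** Fix $(H,k)$ and put $R_j=(1-D\epsilon)^j\rho$. We construct a plan and credits along the path to $H$. On entering the depth-$j$ exchange, we maintain two properties:

- the credit is nonnegative, with total at least $R_j$;
- every agent hand has weight at least $2R_j/T_j$.

Both hold at the root, with any nonnegative credit of total $\rho$.

Before a fork, the agent can realize any $z\ge0$ of total $R_j$. Excess credit is assigned to the stop terminal. The credit needed before tolls is nonnegative and has total $R_j$, so it can be obtained by transferring at most $R_j$ between coordinates. These transfers use total weight at most $R_j/T_j$. Continuing uses at most another $R_j/T_j$ of each hand. All remaining weight stops.

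Choose $z$ with every coordinate at least $\epsilon R_j$ and one designated coordinate at least $R_{j+1}$. At an opponent fork, designate the coordinate of the branch toward $H$ and apply (3). At another fork, designate a credit coordinate and pass all credit toward $H$. At an agent fork, also pass all weight toward $H$. Every hand arrives with weight at least

$$
\epsilon R_j/T_j=2R_j/T_{j+1}\ge2R_{j+1}/T_{j+1}.
$$

Both properties are maintained. Off the path, credit is nonnegative and the agent stops at the next exchange.

At the leaf, transfer credit $R_j$ to $\tau(i_k)$ in the same way, and continue only with hand $i_k$, at weight $R_j/T_j$. By Lemma 1 the plan is floor-safe. Hence

$$
\max_{x\in\mathcal S(\rho)}\psi_x(H,k)\ge(1-D\epsilon)^d\rho.
\tag{5}
$$

The sum in (4) has $Bw$ terms. Combining (4) and (5),

$$
\gamma\le\frac1{Bw}\left(\frac{1+D\epsilon}{1-D\epsilon}\right)^d.
$$

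Taking $\epsilon$ small proves the theorem. ∎

### A.5 Joint Reach in the Lock

**Proof of Theorem 3.** Double all credits to remove the prior $1/2$. A showdown worth $p$, taken with agent weight $m$, then contributes the payment vector $(mp,-mp)$.

**Part (b) and the value.** Fix a line. We construct a plan that enters each stage on this line with weight $r$ and credit $(\zeta r,-\zeta r)$, where $|\zeta|\le1$. Initially $r=1$ and $\zeta=0$.

Let $\sigma$ be the line's next sign. At move 1, take the showdown worth $\sigma M$ with probability

$$
f=\frac{1-\sigma\zeta}{M+1}\le\frac1{2d},
$$

and continue otherwise. Since $\zeta+f\sigma M=\sigma(1-f)$, the remaining weight $r'=(1-f)r$ carries credit $(\sigma r',-\sigma r')$.

If the opponent announces $-\sigma$, take the showdown at move 3. It is worth $-\sigma$ and leaves zero credit. If the opponent announces $\sigma$, continue. Its showdown at move 4 leaves zero credit, a fold leaves nonnegative credit, and continuation starts the next stage with $\zeta=\sigma$.

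By Lemma 1, this plan guarantees $0$. Its weight at the end of the chosen line is at least $(1-1/(2d))^d\ge1/2$. An opponent that ignores its hand and never folds holds every plan to $0$, so the game value is $0$.

The plan that always continues guarantees $-1$. Mix it with probability $\rho$ and the plan for line $\ell$ with probability $(1-\rho)\xi_\ell$. Concavity of $W$ puts the mixture in $\mathcal S(\rho)$, and it has the reach claimed in (b).

**Part (a).** Let $x\in\mathcal S(\rho)$. Total credit is at most $2\rho$ at every decision node, because showdown payments have total zero and terminals receive nonnegative credit.

After a sign string $\ell$ of length less than $d$, let $(r,s)$ be the state at the next move 2. Then $r\le r_\ell$. On branch $+$, the agent stops with weight $r-r_{\ell+}$. The opponent's showdown at move 4 therefore requires, against hand 1,

$$
s(1)+(r-r_{\ell+})-r_{\ell+}\ge0.
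$$

On branch $-$, hand 2 gives

$$
s(2)+(r-r_{\ell-})-r_{\ell-}\ge0.
$$

Adding yields $r_{\ell+}+r_{\ell-}\le r_\ell+\rho$. It follows that

$$
(r_{\ell+}-\rho)_++(r_{\ell-}-\rho)_+\le(r_\ell-\rho)_+.
$$

Indeed, use the preceding inequality when both terms are positive, and use $r_{\ell\pm}\le r_\ell$ otherwise. Iterating gives, for every prefix $\ell$ and every $g\le d-|\ell|$,

$$
\sum_{\ell'\in\{-1,+1\}^g}(r_{\ell\ell'}-\rho)_+\le1-\rho.
\tag{6}
$$

Part (a) is the case $\ell=\emptyset$, $g=d$. ∎

### A.6 Sample Cost

**Proof of Theorem 4.** Hands that end before a target have the same probabilities under both opponents. Conditional on reaching a target, the outcomes "hand 1 calls," "hand 2 calls," and "fold" have laws

$$
Q_0=\left(\tfrac14,\tfrac14,\tfrac12\right),
\qquad
Q_1=\left(\tfrac14+\tfrac\Delta2,\ \tfrac14-\tfrac\Delta2,\ \tfrac12\right).
$$

Score these outcomes as $1,-1,0$. The mean is $0$ under $Q_0$ and $\Delta$ under $Q_1$. By Chebyshev's inequality, $O(\Delta^{-2})$ target visits distinguish the laws with error at most $1/12$. If each hand independently reaches a target with probability at least $p$, then $O(1/(p\Delta^2))$ hands supply these visits with probability at least $11/12$.

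**Part (a).** Always continuing gives $p=1$.

**Part (b).** Write $\nu^*=\max_\ell\nu_\ell$. Apply Theorem 3(b) with $\xi$ concentrated on a most likely line. This gives

$$
p\ge\rho+(1-\rho)\nu^*/2\ge(\rho+\nu^*)/2,
$$

which proves the upper bound.

By Theorem 3(a), every floor-safe plan reaches a target with probability $\sum_\ell\nu_\ell r_\ell\le\rho+\nu^*$. Also,

$$
\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)=2\Delta^2.
$$

The chain rule bounds the divergence between adaptive $N$-hand transcripts by $2N(\rho+\nu^*)\Delta^2$. A valid audit needs total variation at least $1/3$. By Pinsker's inequality, it needs divergence at least $2/9$. Hence $N\ge1/(9(\rho+\nu^*)\Delta^2)$.

**Part (c), lower bound.** Draw the secret line uniformly and put $g=\lfloor d/k\rfloor$. Let $E_j$ be the event that some hand in batch $j$ reaches move 4 of stage $jg$.

Suppose none of $E_1,\dots,E_{j-1}$ occurs. The likelihood of the data so far then depends only on the first $(j-1)g$ signs. Conditional on these data, these signs, and the audit's chosen plans, the next $g$ signs are uniform. By (6), each hand in batch $j$ triggers $E_j$ with conditional probability at most $\rho+2^{-g}$.

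Summing over the at most $N$ hands gives

$$
\Pr(E_1\cup\dots\cup E_k)\le N(\rho+2^{-g})
$$

under either opponent. Outside this union, no target is visited, so each transcript has the same probability under both. Their total variation is therefore at most $N(\rho+2^{-g})$. It must be at least $1/3$, and $2^{-g}\le2\cdot2^{-d/k}$. This proves the lower bound.

**Part (c), upper bound.** Put $g=\lceil d/k\rceil$. In each batch, let $\xi$ be uniform over extensions of the known prefix by $g$ signs, or by all remaining signs if fewer remain. Complete these extensions to lines arbitrarily. By Theorem 3(b), each hand follows the correct extension, and so reveals it, with probability at least $p=(\rho+2^{-g})/2$.

Use $\lceil\ln(6k)/p\rceil$ hands in each of the first $k-1$ batches. With probability at least $5/6$, all these batches reveal their extensions. The last batch then reaches the target with probability at least $p$ per hand, and $O(1/(p\Delta^2))$ hands complete the test. The total error is at most $1/6+1/12+1/12=1/3$. Since $2^{-g}\ge2^{-d/k}/2$, the claimed cost follows. ∎

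### A.7 Poker Betting Rules

**Proof of Proposition 1.** Moves in $L_d$ alternate, starting with the agent. Let the agent and opponent post blinds $1$ and $2$. Represent the actions at each non-target node by raises of distinct sizes. At targets, and at the images of terminals reached by these raises, allow only call and fold. Add call and fold at all other nodes as well.

Label each call by a vector $u\in[-M,M]^2$. At a target or a terminal's image, use the corresponding showdown payoff of $L_d$. Label every other agent call by $(-M,-M)$ and every other opponent call by $(M,M)$.

A call leaves equal stakes $S\ge2$ and starts the second round. A public card selects $j\in\{1,2\}$ uniformly. The opponent checks, ending the betting, or bets

$$
\theta_j=\frac{2M-u_j}{3M}\in[1/3,1].
$$

Facing this bet, the agent calls or folds. A final card makes the opponent win the showdown with probability $3/4$ if its hand is $j$, and $1/4$ otherwise.

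Calling is better than folding against either hand, because $-(S+\theta_j)/2\ge-S$. Against a caller, hand $t$ does best by betting exactly when $j=t$. The agent's payoff against $t$ is then

$$
\frac12\left(-\frac{S+\theta_t}{2}\right)+\frac12\cdot\frac S2
=-\frac{\theta_t}{4}
=\frac{u_t}{12M}-\frac16.
$$

This lies in $[-1/4,0]$, so first-round folds are dominated for both players. The extra calls are weakly dominated by their choice of labels. Replacing the agent's dominated actions decreases neither $W$ nor any $r_\ell$. The opponent's dominated actions then do not affect $W$.

On the remaining plans, $W$ is its value in $L_d$ divided by $12M=48d$ and shifted by $-1/6$. Thus (6) and Theorem 3(b) hold at slack $\rho/(48d)$.

For Theorem 4, let both opponents call at the images of terminals and always check in the second round. A call at a target then reveals the hand. Play that ends earlier reveals nothing about the hypothesis or the unannounced signs. The proof in A.6 therefore applies unchanged. ∎
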